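# The Limits of Disjunctive Sum of Squares Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive sum of squares proof covers $\mathbb R^n$ by regions and certifies nonnegativity with one algebraic identity per region. Ahmadi, Dash, Hua, and Stellato showed that every positive definite form has such a proof in its own degree. They asked whether every nonnegative form has one, and proposed adapting the regions to the instance in order to shorten proofs. We show that, outside the three cases of Hilbert's 1888 theorem, there is always a nonnegative form with no proof of any degree, even if one may branch on the signs of arbitrary polynomials. For the quaternionic Cauchy–Schwarz inequality, every cover that supports a proof must already contain that inequality, up to higher-order terms. We then construct positive definite quartic forms in $n$ variables, with integer coefficients of size $O(n^2)$, that require $2^{2^{\Omega(n)}}$ regions under arbitrary polynomial branching. This bound is tight, and it persists if each identity may use denominators of degree $cn$. In contrast, a single identity with a denominator of degree $O(n)$ certifies the same forms.

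## 1. Introduction

A real polynomial is *nonnegative* if it takes no negative value, and a *sum of squares* (sos) if it equals $\sum_i g_i^2$ for real polynomials $g_i$. For forms in $n$ variables of even degree $d$, Hilbert [11] proved that the two properties agree exactly when $n\le2$, $d=2$, or $(n,d)=(3,4)$. Artin [2] proved that every nonnegative polynomial becomes sos after multiplication by a nonzero sos polynomial. The multiplier raises the degree, and with it the size of the semidefinite program that searches for the identity.

Ahmadi, Dash, Hua, and Stellato [1] proposed to use case distinctions instead. For example, they write the Motzkin polynomial in the two ways
$$(1\mp x_1x_2)^2+(x_1^2x_2\mp x_1x_2^2)^2\pm2x_1x_2(1\mp x_1x_2)^2,$$
one for each sign of $x_1x_2$. They prove that every positive definite form has a disjunctive proof in its own degree. Their experiments often need only a handful of regions, and two regions suffice for Delzell's form, which no power of $\sum_i x_i^2$ makes sos.

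This suggests the question that we study: *can well-chosen case distinctions always replace high-degree multipliers?* One part of it is the open problem that closes [1]: is there a nonnegative form with no disjunctive proof, either in its own degree or in any degree? The other part is quantitative. The universal covers of [1] become very fine as the minimum of the form on the sphere approaches zero, and one may hope that covers adapted to the instance avoid this.

### 1.1 Organization and Main Contributions

Section 2 specifies the proofs under consideration. Some care is needed, because the definition in [1] admits the circular proof $p=p$ on the single region $\{p\ge0\}$.

Section 3 settles both variants of the open problem. Theorem 2 gives an explicit quartic for which every proof uses the quartic itself, up to higher-order terms, as a constraint. Theorem 3 shows that branching enlarges Hilbert's list of pairs $(n,d)$ by no pair at all.

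The method is to reverse one sign in an ordering of the polynomial ring. It is related to the discovery of Henriksen and Isbell [10] (see also [14]) that ordered rings with nilpotents can violate laws of ordered fields. Signs hidden from low-degree polynomials also appear in the recent counterexample to the Pierce–Birkhoff conjecture [13]. Our examples for Theorem 3 come from elliptic curves, which Stengle [18] and Baldi et al. [3] used to construct forms with no sos odd power. That property is not enough here, since Stengle's sextic has a proof with two regions [1].

Section 4 shows that positive definite quartics with small integer coefficients can require doubly exponentially many regions, however the branching polynomials are chosen (Theorem 6). For these forms Artin's hierarchy succeeds with a semidefinite program of singly exponential size. In fixed dimension, accuracy $\epsilon$ can require a power of $1/\epsilon$ regions (Theorem 7).

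The construction is an analogue, over the circle group, of the parity systems of Grigoriev [8] and Schoenebeck [16], combined with repeated squaring as in [9]. For a single identity, a linear lower bound on the degree of Artin multipliers is due to Blekherman, Gouveia, and Pfeiffer [4]. We show that a linear bound survives doubly exponentially many case distinctions. Recent length lower bounds for threshold and Lovász–Schrijver proofs [15, 17] concern Boolean formulas, where $2^n$ cases always suffice, and are incomparable with ours.

Section 5 lists some remaining questions.

## 2. Proofs with Respect to a Branching Disjunction

Following [1], an *algebraic disjunction* is a list $\mathcal D=(\mathcal Q_1,\dots,\mathcal Q_r)$ of finite sets of polynomials whose *regions*
$$\Omega_k=\{x\in\mathbb R^n\mid q(x)\ge0\text{ for all }q\in\mathcal Q_k\}$$
cover $\mathbb R^n$. We always discard zero polynomials. A *term* over $\mathcal Q$ is a product $g^2q_1\cdots q_j$, where $g$ is a nonzero polynomial, $j\ge0$, and $q_i\in\mathcal Q$.

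**Definition 1.** Let $p\ne0$.

- A *proof* of $p$ with respect to $\mathcal D$ expresses $p$, for each $k$, as a sum of terms over $\mathcal Q_k$.
- A *rational proof* consists of identities $a_kp=b_k$ for $k=1,\dots,r$, where $a_k$ and $b_k$ are sums of terms over $\mathcal Q_k$ and at least one of the two sums is nonempty.

The *degree* is the largest degree of a summand, where each summand of $a_k$ is multiplied by $p$.

Definition 2 of [1] is the case of proofs with $j\le1$. Allowing products also covers the simplicial certificates of [1], and only strengthens our negative results. Rational proofs further allow an Artin multiplier on each region, and the removal of regions certified to have empty interior. They are sound: if $p$ is negative somewhere, it is negative at a point where no term vanishes, and the identity of a region containing that point fails.

For every nonnegative $p$, the list $(\{p\})$ is an algebraic disjunction. The open problem therefore concerns covers that do not presuppose the conclusion. To *refine* a set $\mathcal Q$ by a disjunction $(\mathcal R_1,\dots,\mathcal R_s)$ is to replace it by $\mathcal Q\cup\mathcal R_1,\dots,\mathcal Q\cup\mathcal R_s$. A *sign split* is a disjunction $(\{h\},\{-h\})$, where $h$ is any nonzero polynomial.

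**Definition 2.** Consider a disjunction obtained from $(\emptyset)$ by finitely many refinements.

- It is *branching* if each step uses a sign split or a disjunction of affine polynomials.
- It is *$d$-admissible* if each step uses a sign split or a disjunction all of whose polynomials are products of polynomials of degree less than $d$.

Branching disjunctions are $d$-admissible for $d\ge2$. They include the sign patterns, simplicial disjunctions, and branch-and-bound trees of [1]. The spherical-cap disjunctions of [1] are $d$-admissible for $d\ge4$, because each cap polynomial has degree at most $d$ and a quadratic factor.

Write $f_*$ for the nonzero homogeneous component of $f$ of lowest degree. The next lemma uses a classical device from the study of bad points [6].

**Lemma 1.** *Suppose a form $p$ of degree $d$ has a proof, of any degree, with respect to a branching disjunction with $r$ regions. Then it has a rational proof of degree at most $d$ with respect to a branching disjunction with $r$ regions.*

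*Proof.* Replace each $q$ by $q_*$. Sign splits remain sign splits. Affine disjunctions remain disjunctions: given $x$, some region contains $sx$ for arbitrarily small $s>0$, and its polynomials satisfy $q_*(x)\ge0$.

In an identity $p=\sum T$, let $e\le d$ be the least degree of a form $T_*$. The component of degree $e$ says that a nonempty sum of forms $T_*$ equals $p$ or $0$. These forms are terms of the new disjunction, since $(fg)_*=f_*g_*$. ∎

## 3. Nonnegative Forms with No Disjunctive Proof

We begin with a form in 16 real variables. For quaternions $a,b,c,e$, let
$$\Delta=(|a|^2+|c|^2)(|b|^2+|e|^2)-|\bar ab+\bar ce|^2 .$$
It is nonnegative by the Cauchy–Schwarz inequality, and is known not to be sos [7].

**Theorem 2.** *If $\Delta$ has a proof, of any degree, with respect to an arbitrary algebraic disjunction $\mathcal D$, then $\mathcal D$ contains a polynomial $q$ such that $q_*$ is a positive multiple of $\Delta$. Moreover, $\Delta$ has no proof of any degree with respect to a $4$-admissible disjunction.*

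**Theorem 3 (Hilbert's theorem for disjunctive proofs).** *Let $n\ge1$ and let $d\ge2$ be even. The following are equivalent.*

1. *Every nonzero nonnegative form in $n$ variables of degree $d$ has a proof of degree $d$ with respect to a branching disjunction.*
2. *Every such form has a proof of some degree with respect to a $d$-admissible disjunction.*
3. *$n\le2$, or $d=2$, or $(n,d)=(3,4)$.*

Section 3.1 gives a general obstruction. Sections 3.2 and 3.3 apply it to the two theorems.

### 3.1 A Local Obstruction

Let $\gamma(t_1,\dots,t_N)$ be a real analytic map from a neighborhood of $0\in\mathbb R^N$ to $\mathbb R^n$, such that no nonzero form vanishes identically on its germ. For a polynomial $f\ne0$, the power series $f(t_0\gamma(t_1,\dots,t_N))$ is then nonzero. Let $\nu(f)\in\mathbb N^{N+1}$ be its lexicographically smallest exponent, and let $\operatorname{lc}(f)$ be the corresponding coefficient. Then
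$$\nu(fg)=\nu(f)+\nu(g),\qquad \operatorname{lc}(fg)=\operatorname{lc}(f)\operatorname{lc}(g),\qquad \nu(f)=\nu(f_*),$$
and the first entry of $\nu(f)$ is $\deg f_*$.

**Lemma 4.** *Let $p\neq 0$ be a nonnegative form of degree $d\ge2$. Suppose that no reducible real form $f$ of degree $d$ satisfies $\nu(f)=\nu(p)$. Then:*

*(a) every algebraic disjunction supporting a proof of $p$ contains a polynomial $q$ with $\nu(q)=\nu(p)$ and $\operatorname{lc}(q)>0$;*

*(b) no $d$-admissible disjunction supports a proof of $p$.*

*Proof.* For any finite set of nonzero polynomials, there is a real point where each member $f$ has the sign of $\operatorname{lc}(f)$. Indeed, take an integer $W$ larger than all the numbers $\|\nu(f)\|_1$, and put $t_i=\epsilon^{W^{N-i}}$. The monomial with exponent $\nu(f)$ then dominates as $\epsilon\to0^+$. It follows that $\operatorname{lc}(p)>0$, and that
$$\text{every algebraic disjunction has a set all of whose members satisfy }\operatorname{lc}>0. \tag{1}$$

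Call $q$ *critical* if $\nu(q)=\nu(p)$.

*Claim.* If $p$ is a sum of terms over $\mathcal Q$, and all noncritical members of $\mathcal Q$ have $\operatorname{lc}>0$, then some critical member has $\operatorname{lc}>0$.

Let $\nu_0\le\nu(p)$ be the least value of $\nu$ on the terms. If $\nu_0<\nu(p)$, the terms of value $\nu_0$ have no critical factor. Their leading coefficients are then positive and cannot cancel, which is a contradiction. So $\nu_0=\nu(p)$, and some term $T=g^2q_1\cdots q_j$ is critical with $\operatorname{lc}(T)>0$.

By hypothesis $T_*$ is irreducible. Hence $g_*$ is constant and exactly one $(q_i)_*$ is nonconstant. This $q_i$ is critical, and the other factors have $\nu=0$. Therefore $\operatorname{lc}(q_i)>0$, which proves the claim.

Part (a) follows from (1) and the claim.

For (b), call $q$ *good* if it is noncritical with $\operatorname{lc}(q)>0$, or critical with $\operatorname{lc}(q)<0$. In a sign split, one of $h$ and $-h$ is good. A product of polynomials of degree less than $d$ is never critical, since its lowest form would be a reducible form of degree $d$ and value $\nu(p)$. By (1), a disjunction of such products has a set of good polynomials.

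By induction on the refinements, every $d$-admissible disjunction has a set of good polynomials. By the claim, $p$ is not a sum of terms over this set. ∎

### 3.2 The Quaternionic Cauchy–Schwarz Inequality

*Proof of Theorem 2.* Regard $\Delta$ as a function of $\left(\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right)\in M_2(\mathbb H)$. Replacing each quaternion by its complex $2\times2$ matrix identifies $M_2(\mathbb H)\otimes_{\mathbb R}\mathbb C$ with $M_4(\mathbb C)$. Expansion gives
$$\Delta=|a|^2|e|^2+|b|^2|c|^2-2\operatorname{Re}(a\bar ce\bar b)=|a|^2\,|e-ca^{-1}b|^2\qquad(a\ne0).$$
By the Schur complement formula, $\Delta$ is the determinant on $M_4(\mathbb C)$. In particular, it is irreducible.

Take $\gamma(t,U,V)=(I+U)\operatorname{diag}(1,t)(I+V)$, where $U,V\in M_2(\mathbb H)$ and $t$ is listed first. The image of any neighborhood of $0$ has nonempty interior, and $\nu(\Delta)=(4,2,0,\dots,0)$. By Lemma 4, it suffices to show that every quartic form $f$ with this value is a multiple of $\Delta$.

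For such an $f$, the polynomial $f\circ\gamma$ is divisible by $t^2$. After complexification, $f(U\operatorname{diag}(1,1,t,t)V)$ is divisible by $t^2$ for all $U,V\in M_4(\mathbb C)$. Fix $U,V$ and consider the quartic form
$$g(s)=f(U\operatorname{diag}(s_1,s_2,s_3,s_4)V).$$
Diagonal and permutation matrices can be absorbed into $U$ and $V$. So multiplying any two of the $s_i$ by $t$ makes $g$ divisible by $t^2$. Every monomial $s^\alpha$ of $g$ thus satisfies $\alpha_i+\alpha_j\ge2$ for all $i\ne j$, which forces $\alpha=(1,1,1,1)$.

Hence $f$ vanishes on all singular matrices, and is a multiple of the determinant. ∎

### 3.3 Forms from Torsion Points on Elliptic Curves

**Lemma 5.** *Let $n=3$ and $d\ge6$ be even, or let $(n,d)=(4,4)$. There are a smooth irreducible real curve $\Gamma\subset\mathbb P^{n-1}$ and a real point $O\in\Gamma$ such that:*

*(a) every form of degree $e$, with $0<e<d$, either vanishes on $\Gamma$ or has order less than $ne$ at $O$ along $\Gamma$;*

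*(b) some nonnegative form $p$ of degree $d$ has order exactly $nd$ at $O$ along $\Gamma$.*

The extension from $\Gamma$ to $\mathbb P^{n-1}$ in (b) is a special case of [3, Theorem 1.5]. We include a direct argument.

*Proof.* Let $\Gamma$ be the elliptic curve $y^2=x^3+1$, with origin $O$. Its real points form a circle group, so there is a real point $P$ of order exactly $d$. Embed $\Gamma$ in $\mathbb P^{n-1}$ by the real divisor $H=(n-1)O+P$.

The image is a plane cubic or a complete intersection of two quadrics. Thus its ideal is generated by real forms $f_1,\dots,f_{n-2}$ of degree $a$, with $a=3$ or $a=2$ respectively, and every section of $\mathcal O_\Gamma(eH)$ is the restriction of a form of degree $e$. Note that $d\ge2a$. Since $H-nO=P-O$,
$$eH\sim neO\quad\Longleftrightarrow\quad d\mid e. \tag{2}$$

A form of degree $e$ that does not vanish on $\Gamma$ cuts out an effective divisor of degree $ne$ equivalent to $eH$. So (2) gives (a).

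It also gives a real form $q$ of degree $d$ whose divisor on $\Gamma$ is $ndO$. As $d$ is even and $\Gamma(\mathbb R)\setminus\{O\}$ is connected, we may assume that $q>0$ on this set.

Put $b=nd/2$. In an affine chart at $O$, complete $f=(f_1,\dots,f_{n-2})$ to real analytic coordinates $(t,f)$ centered at $O$. Then
$$q=q_0(t)+\sum_i f_i\,q_i(t)+O(\|f\|^2),\qquad q_0(t)=ct^{2b}+O(t^{2b+1}),\quad c>0.$$
The divisor $(d-a)H-bO$ has degree $n(d/2-a)\ge0$. If its degree is zero, it equals $a(H-nO)$, which is not principal by (2). In both cases its first cohomology vanishes, by Riemann–Roch. So forms of degree $d-a$ realize every jet modulo $t^b$ along $\Gamma$.

Choose real forms $g_i$ of degree $d-a$ with $g_i|_\Gamma=q_i+O(t^b)$, and let $q'=q-\sum_i g_if_i$. Near $O$,
$$q'\ \ge\ \tfrac c2t^{2b}-C_1|t|^b\|f\|-C_1\|f\|^2\ \ge\ -C_2\|f\|^2$$
for some constants $C_1,C_2$. Therefore
$$p=q'+M\|x\|^{d-2a}\sum_if_i^2$$
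is nonnegative on a fixed open neighborhood of $O$ for all large $M$. The complement of this neighborhood in real projective space is compact, and on it $q'$ is positive wherever $\sum_i f_i^2$ vanishes. So $p$ is nonnegative everywhere for large $M$. It agrees with $q$ on $\Gamma$, which proves (b). ∎

*Proof of Theorem 3.* Hilbert's theorem gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate.

Suppose that statement 3 fails. Then Lemma 5 applies to $(n_0,d)$ for some $n_0\le n$. Regard $p$ as a form in $n$ variables and $\Gamma$ as a curve in a coordinate subspace. Let $\gamma_0(t)\in\mathbb R^n\setminus\{0\}$ lift a regular analytic parametrization of $\Gamma$ at $O$. Take $\gamma(u,t)=\gamma_0(t)+u$, with $u\in\mathbb R^n$ listed first.

Then $\nu(p)=(d,0,\dots,0,n_0d)$. A form of degree $d$ has this value exactly when its order at $O$ along $\Gamma$ is $n_0d$. By Lemma 5(a), a reducible form of degree $d$ either vanishes on $\Gamma$ or has smaller order. Lemma 4(b) now shows that statement 2 fails. ∎

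**Remark 1.** Dehomogenizing does not remove the obstruction in general. When $p$ is viewed as a form in one additional variable, it is its own dehomogenization with respect to that variable.

## 4. A Doubly Exponential Lower Bound

We now turn to positive definite forms, for which proofs always exist, and count the identities they need. No restriction is placed on the coefficients of a proof or on the cost of finding it.

**Theorem 6.** *There are constants $c,C>0$ with the following property. For every sufficiently large $n$ divisible by $5$, there is a positive definite quartic form $F_n$ in $n$ variables, with integer coefficients of absolute value at most $Cn^2$, such that:*

*(a) if $F_n$ has a proof of any degree, or a rational proof of degree at most $cn$, with respect to a branching disjunction, then that disjunction has at least $2^{2^{n/6}}$ regions;*

*(b) $F_n$ has a proof of degree $4$ with respect to a cover by at most $2^{2^{Cn}}$ simplicial cones;*

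*(c) $g^2F_n$ is sos of degree at most $Cn$ for some polynomial $g\ne0$.*

Thus the number of identities in a rational proof drops from doubly exponential to one as the degree rises from $cn$ to $Cn$. The proof of (b) applies to every positive definite quartic with such coefficients, so the worst case over this class is $2^{2^{\Theta(n)}}$.

**Theorem 7.** *For the same $n$ and $c$, there is a quartic form $G_n$ whose minimum on the unit sphere is zero and which has the following property. For small $\epsilon>0$, every branching disjunction supporting a proof of $G_n+\epsilon\|x\|^4$ of any degree, or a rational proof of degree at most $cn$, has at least $c_n\epsilon^{-1/n^3}$ regions, where $c_n>0$. For $\epsilon=0$ there is no such disjunction.*

Section 4.1 defines the forms and proves the upper bounds. Section 4.2 constructs linear functionals that nearly respect products and are negative on these forms. Section 4.3 shows that, for any short proof, one of these functionals respects the sign of every product in it.

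### 4.1 The Forms and Their Certificates

Let $n=5m$. By [5], there is an absolute constant $\lambda\in(0,1]$ such that, for all large $m$, some simple $4$-regular graph on $V=\{1,\dots,m\}$ has at least $2\lambda|U|$ edges leaving each set $U$ with $|U|\le m/2$.

Orient this graph along an Euler tour and delete one edge, directed from $o'$ to $o$. Let $E$ be the set of the remaining $2m-1$ edges. Every cut of the original graph has at least two edges, so
$$\text{at least }\lambda|U|\text{ edges of }E\text{ join }U\text{ to }V\setminus U\text{ whenever }|U|\le m/2. \tag{3}$$

We use a complex variable $w_e$ for each $e\in E$, and real variables $y_0,\dots,y_{m+1}$. This makes $5m$ real variables in all. Put $\zeta=y_{m+1}+iy_m$.

For $v\in V$, let $A_v$ be the product of the variables on the two edges leaving $v$, and $B_v$ the product on the two edges entering $v$. Here the deleted edge contributes $y_0$ to $A_{o'}$ and $\zeta$ to $B_o$. Define
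$$Q_v=A_v-B_v,\qquad Q_e=|w_e|^2-y_0^2,\qquad Q_\zeta=|\zeta|^2-y_0^2,$$
$$S=\sum_{v\in V}|Q_v|^2+\sum_{e\in E}Q_e^2+Q_\zeta^2,$$
and set
$$G_n=5mS-y_m^4,\qquad F_n=G_n+\sum_{j=1}^m(2y_0y_j-y_{j-1}^2)^2. \tag{4}$$
Both forms have integer coefficients of size $O(m^2)$.

When $y_0=1$, multiplying all the equations $Q_v=0$ forces $\zeta=1$. The last sum in (4) asks instead for $\operatorname{Im}\zeta=2^{1-2^m}$. The conflict is extremely small and involves the whole graph.

**Lemma 8.** *There is a polynomial $g\ne0$ of degree $O(m)$ such that $g^2(4mS-y_m^4)$ is sos.*

*Proof.* The rational functions $\xi_v=A_v\bar B_v/(\bar A_vB_v)$ have modulus one, and $\prod_v\xi_v=\bar\zeta/\zeta$. Put $\eta_v=\xi_1\cdots\xi_{v-1}(\xi_v-1)$. Then $\sum_v\eta_v=\bar\zeta/\zeta-1$, and Lagrange's identity gives
$$\sum_{u<v}|\eta_u-\eta_v|^2=m\sum_v|\xi_v-1|^2-\frac{4y_m^2}{|\zeta|^2}. \tag{5}$$

Next,
$$|A_v|\,|\xi_v-1|=\frac{2|\operatorname{Im}(Q_v\bar B_v)|}{|B_v|}\le2|Q_v|.$$
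Also, $|A_v|$ lies between the squared moduli of its two factors. So $\big|y_0^2-|A_v|\big|\le\max_e|Q_e|$, where $e$ ranges over the edges of $E$ leaving $v$. Together these give $y_0^2|\xi_v-1|\le2|Q_v|+2\max_e|Q_e|$, and hence
$$R_v:=8\Big(|Q_v|^2+\sum_{e\in E\text{ leaving }v}Q_e^2\Big)-y_0^4|\xi_v-1|^2\ge0 .$$
Since $y_m^2\le|\zeta|^2$ and $|\zeta|^4\le2y_0^4+2Q_\zeta^2$, we also have
$$R_0:=\frac{2y_0^4y_m^2}{|\zeta|^2}+2Q_\zeta^2-y_m^4\ge0.$$
By (5),
$$4mS-y_m^4=(4m-2)Q_\zeta^2+R_0+\frac m2\sum_vR_v+\frac{y_0^4}2\sum_{u<v}|\eta_u-\eta_v|^2 .$$

Up to renaming variables, $R_0,\dots,R_m$ belong to a finite list of rational functions that does not depend on $m$. By Artin's theorem, each is a sum of squares of rational functions with a common denominator of bounded degree. The real and imaginary parts of all the $\eta_v$ have the common denominator $\prod_v|A_vB_v|^2$, of degree $8m$. Let $g$ be the product of these $m+2$ denominators. ∎

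*Proof of positive definiteness and of Theorem 6(b), (c).* Lemma 8 gives (c), as well as $4mS\ge y_m^4$ and $G_n\ge mS$.

Suppose $F_n\le0$ at some point. Then $S=0$, so $y_m=0$, and all the squares in the last sum of (4) vanish. This gives $y_{m-1}=\dots=y_0=0$ in turn. Now $S=0$ forces $w=0$ and $\zeta=0$. So $F_n$ is positive definite.

For (b) we use the following case of [12, Theorem 1.1]. If an integer polynomial of degree $4$ has coefficients bounded by $H\ge2n+2$ and a positive minimum on the unit sphere, then this minimum is at least $(2^{4-n/2}4^nH)^{-n8^n}$. Thus the minimum $F_{\min}$ of $F_n$ on the sphere is at least $2^{-2^{O(n)}}$.

We now use the simplicial certificates of [1, Section 4]. Let $\mathcal B$ be the symmetric $4$-linear form of $F_n$, whose operator norm is $n^{O(1)}$, and put $\delta=F_{\min}/(4\|\mathcal B\|)$. If the unit vectors $v_1,\dots,v_n$ are pairwise within distance $\delta$, then all values $\mathcal B(v_i,v_j,v_k,v_l)$ are nonnegative. So $F_n(\sum_i t_iv_i)$ has nonnegative coefficients, which is an identity of degree $4$ on the cone spanned by the $v_i$. Triangulating a grid on the boundary of a cube covers $\mathbb R^n$ by $(n/\delta)^{O(n)}=2^{2^{O(n)}}$ such simplicial cones. ∎

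### 4.2 An Almost Multiplicative Map

Put $D=\lfloor\lambda m/7\rfloor$, and assume that $m$ is large enough that $D\ge4$. For $u\in\mathbb Z^V$, define $\partial u\in\mathbb Z^E$ by
$$(\partial u)_e=u(\text{tail of }e)-u(\text{head of }e).$$
Since the graph is connected,
$$\partial u=0\ \text{ and }\ \|u\|_1<m\quad\Longrightarrow\quad u=0. \tag{6}$$

A spanning tree of $(V,E)$ has $m$ fundamental cycles. For $\alpha\in\mathbb Z^E$, let $[\alpha]\in\mathbb Z^m$ list the signed sums of $\alpha$ around them. This map is linear, its kernel is $\partial\mathbb Z^V$, and $\|[\alpha]\|_\infty\le\|\alpha\|_1$.

In each coset $\alpha+\partial\mathbb Z^V$, fix an element $\alpha^\flat$ of least $\ell_1$ norm. Only the zero coset equals its own negative, so we may arrange that $(-\alpha)^\flat=-\alpha^\flat$.

**Lemma 9.** *For $\|\alpha\|_1\le D$ there is a unique $\mu(\alpha)\in\mathbb Z^V$ with*
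$$\alpha-\alpha^\flat=\partial\mu(\alpha),\qquad\|\mu(\alpha)\|_1\le2\|\alpha\|_1/\lambda\le2m/7 .$$
*It satisfies $\mu(-\alpha)=-\mu(\alpha)$. If $\sum_i\|\alpha_i\|_1\le D$, then*
$$\mu\Big(\sum_i\alpha_i\Big)=\sum_i\mu(\alpha_i)+\mu\Big(\sum_i\alpha_i^\flat\Big). \tag{7}$$

*Proof.* Write $\alpha-\alpha^\flat=\partial u$, and shift $u$ by an integer so that $0$ is a median. Applying (3) to the sets $\{u\ge j\}$ and $\{u\le-j\}$ for $j\ge1$, and summing, gives
$$\lambda\|u\|_1\le\|\partial u\|_1\le2\|\alpha\|_1 .$$
Uniqueness follows from (6), and oddness follows from uniqueness. The two sides of (7) have the same image under $\partial$, and their difference has norm at most $6m/7$. So they are equal by (6). ∎

Let $\mathbb T$ be the unit circle. For a parameter $\pi=(\hat y,\rho,\theta)\in\mathbb R^{m+2}\times\mathbb R^E\times\mathbb R^V$, we define a complex-linear map $\Phi_\pi$ from polynomials of degree at most $D$ to Laurent polynomials in $z\in\mathbb T^m$:
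$$\Phi_\pi(y^\kappa w^a\bar w^b)=\hat y^\kappa\,\rho^{a+b}\,e^{i\langle\theta,\mu(a-b)\rangle}\,z^{[a-b]}. \tag{8}$$
All exponents of $z$ lie in $[-D,D]^m$, and $\Phi_\pi1=1$. Since $\mu$ is odd, real polynomials are sent to real-valued functions. We write $\|\phi\|$ for the sum of the absolute values of the coefficients of a Laurent polynomial $\phi$.

**Lemma 10.** *The maps $\Phi_\pi$ have the following properties.*

*(a) If $\sum_i\deg f_i\le D$, then at every point of $\mathbb T^m$,*
$$\Big|\Phi_\pi\Big(\prod_if_i\Big)-\prod_i\Phi_\pi f_i\Big|\le\frac m2\|\theta\|_\infty\prod_i\|\Phi_\pi f_i\| .$$

*(b) If $f\ne0$ and $\deg f\le D$, then $\Phi_\pi f\neq0$ for all $\pi$ in a dense open set.*

*(c) Suppose $\hat y_0=1$, $\hat y_{m+1}+i\hat y_m=e^{i\vartheta}$, $\rho=(1,\dots,1)$, and $\theta=\vartheta\mathbf 1_o$, where $\mathbf 1_o$ is the indicator vector of $o$. Then $\Phi_\pi S=0$.*

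It is important that the error in (a) involves the norms of the images $\Phi_\pi f_i$, which can be far smaller than those of the $f_i$.

*Proof.* (a) Take monomials $M_i=y^{\kappa_i}w^{a_i}\bar w^{b_i}$ with total degree at most $D$, and put $\alpha_i=a_i-b_i$. By (7),
$$\Phi_\pi\Big(\prod_iM_i\Big)=e^{i\langle\theta,\,\mu(\sum_i\alpha_i^\flat)\rangle}\prod_i\Phi_\pi M_i .$$
The phase factor is within $\frac m2\|\theta\|_\infty$ of $1$, and it depends only on the exponents $[\alpha_i]$.

We may therefore first collect the monomials of each $f_i$ that have the same exponent $[\alpha_i]$. It follows that $\Phi_\pi(\prod_i f_i)$ is obtained by expanding $\prod_i\Phi_\pi f_i$ and multiplying each summand by such a phase. The triangle inequality gives (a).

(b) The pair $([\alpha],\mu(\alpha))$ determines $\alpha$. So (8) sends distinct monomials to distinct Laurent monomials in $\hat y$, $\rho$, $(e^{i\theta_v})_v$, and $z$. Hence some coefficient of $\Phi_\pi f$ is a nonzero analytic function of $\pi$.

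(c) Clearly $\Phi_\pi Q_e=\Phi_\pi Q_\zeta=0$. Let $w^a$ and $w^b$ be the products of the $w$-variables in $A_v$ and $B_v$. Then $a-b=\partial\mathbf 1_v$, so $[a]=[b]$, and (6) gives $\mu(a)-\mu(b)=\mathbf 1_v$.

Thus $\Phi_\pi Q_v$ is a multiple of $e^{i\theta_v}-1$ for $v\ne o$, and of $e^{i\theta_o}-e^{i\vartheta}$ for $v=o$. Both are zero. By (a), the images of $|Q_v|^2$, $Q_e^2$, and $Q_\zeta^2$ vanish as well. ∎

### 4.3 From Almost Multiplicativity to a Lower Bound

We need a standard estimate of Remez type. Put $K=2Dm$.

**Lemma 11.** *Let $\phi\ne0$ be a Laurent polynomial with exponents in $[-D,D]^m$, and let $0<\delta\le1$. For uniformly random $z\in\mathbb T^m$,*
$$\Pr\big[\,|\phi(z)|<(\delta/(4K))^K\|\phi\|\,\big]\le\delta .$$

*Proof.* Put $\eta=\delta/K\le1/2$. For $\omega\in\mathbb C$ and uniform $z\in\mathbb T$,
$$\Pr\big[\,|z-\omega|<\tfrac\eta2(1+|\omega|)\,\big]\le\eta .$$
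Indeed, the event is unchanged when $\omega$ is replaced by $1/\bar\omega$, and for $|\omega|\le1$ it implies $|z-\omega|<\eta$.

The coefficients of $c\prod_j(z-\omega_j)$ are at most $|c|\prod_j(1+|\omega_j|)$ in absolute value. So in one variable, with probability at least $1-2D\eta$, the value $|\phi(z)|$ is at least $(\eta/2)^{2D}$ times the largest absolute value of a coefficient.

In $m$ variables, expand $\phi$ in $z_m$ and apply induction to the coefficient polynomial that contains the largest coefficient of $\phi$. This gives the factor $(\eta/2)^K$ with probability at least $1-K\eta$. Finally, $\phi$ has at most $(2D+1)^m\le2^K$ coefficients. ∎

**Lemma 12.** *Let $m$ be large, let $\vartheta>0$, and let $f$ be a real quartic. Suppose that $\Phi_{\pi_0}f$ is a negative constant for some parameter $\pi_0$ with $\|\theta\|_\infty\le\vartheta$. If $f$ has a rational proof of degree at most $D$ with respect to a branching disjunction with $r$ regions, then*
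$$r\ge2^{-7m}(m\vartheta)^{-1/m^3}.$$

*Proof.* We first bound the number of polynomials in the proof. The $k$th identity says that a nonempty sum of terms over $\mathcal Q_k\cup\{-f\}$ is zero. These terms have degree at most $D$, so they lie in a space of dimension $\binom{n+D}D<2^{6m}$. By Carathéodory's theorem we may assume that each identity has at most $2^{6m}$ terms, absorbing the positive weights into the squares.

Each term $g^2q_1\cdots q_j$ has at most $D$ nonconstant factors among $g,g,q_1,\dots,q_j$. Let $\mathcal F$ be the set of all these factors, over all identities. Then $|\mathcal F|\le rD2^{6m}$.

Next we choose a functional. By Lemma 10(b) and continuity, there is a parameter $\pi$ near $\pi_0$ such that $\|\theta\|_\infty\le2\vartheta$, the function $\Phi_\pi f$ is negative on $\mathbb T^m$, and $\Phi_\pi h\ne0$ for every $h\in\mathcal F$. Apply Lemma 11 with $\delta=(2rD2^{6m})^{-1}$ and take a union bound. Since $8KD\le2^m$ for large $m$, there is a point $z$ with
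$$|\Phi_\pi h(z)|\ge\beta\|\Phi_\pi h\|>0\quad\text{for all }h\in\mathcal F,\qquad\text{where }\beta=(2^{7m}r)^{-K}. \tag{9}$$
Set $L(h)=\Phi_\pi h(z)$, and extend $L$ arbitrarily to a real linear functional on all real polynomials.

The functional $L$ selects a region. In a sign split, one of $L(h)$ and $L(-h)$ is nonnegative. On affine polynomials $L$ is evaluation at a real point, because $L(1)=1$, so every affine disjunction has a set on which $L\ge0$. By induction on the refinements, $L\ge0$ on some $\mathcal Q_k$. We also have $L(-f)>0$.

Write a term of the $k$th identity as $T=c\,h_1\cdots h_l$, with $h_i\in\mathcal F$ and $l\le D$. Here $c>0$, since the constants in $\mathcal Q_k$ are positive. The product $\prod_iL(h_i)$ is nonnegative, because the squared factor occurs twice and $L$ is nonnegative on the others. By (9) and Lemma 10(a),
$$L(T)\ge c\,(\beta^D-m\vartheta)\prod_i\|\Phi_\pi h_i\| .$$
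The terms sum to zero, so $\beta^D\le m\vartheta$. That is, $(2^{7m}r)^{KD}\ge(m\vartheta)^{-1}$. The claim follows from $KD=2D^2m\le m^3$. ∎

Take $c=\lambda/40$, so that $cn\le D$ for large $n$. By Lemma 1, it suffices in both remaining proofs to consider rational proofs of degree at most $D$.

*Proof of Theorem 6(a).* Let $\hat y_j=2^{1-2^j}$ for $0\le j\le m$, and let $\vartheta=\arcsin\hat y_m\le2^{2-2^m}$. Complete the parameter $\pi_0$ as in Lemma 10(c). Since $2\hat y_0\hat y_j=\hat y_{j-1}^2$, we have $\Phi_{\pi_0}F_n=-\hat y_m^4<0$. Lemma 12 gives
$$\log_2r\ge\frac{2^m-2-\log_2m}{m^3}-7m\ge2^{5m/6}=2^{n/6}$$
for large $m$. ∎

*Proof of Theorem 7.* The form $G_n$ is nonnegative, and it vanishes when $y_0$, $\zeta$, and all $w_e$ equal $1$. Take $\pi_0$ as in Lemma 10(c), with $\hat y_1=\dots=\hat y_{m-1}=0$. Then
$$\Phi_{\pi_0}(G_n+\epsilon\|x\|^4)=-\sin^4\vartheta+(2m+1)^2\epsilon .$$
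For small $\epsilon>0$, choose $\vartheta\in(0,\pi/2)$ with $\sin^4\vartheta=2(2m+1)^2\epsilon$. Lemma 12 gives
$$r\ge c_n\epsilon^{-1/(4m^3)}\ge c_n\epsilon^{-1/n^3}.$$
For $\epsilon=0$, the lemma applies with arbitrarily small $\vartheta>0$, which excludes every finite $r$. ∎

## 5. Conclusions and Future Directions

Case distinctions give short proofs for many classical forms, but they cannot replace multipliers in general. In every non-Hilbert case some nonnegative form is out of their reach. For positive definite quartics, keeping the degree low can cost doubly exponentially many identities where one identity of linear degree suffices.

The forms $F_n$ have a doubly exponentially small minimum on the sphere. This is unavoidable, since the covers of [1] have singly exponential size for well-conditioned forms. Our argument does not show that quartics with a polynomially bounded ratio between their maximum and minimum can require exponentially many regions under arbitrary polynomial branching. A related problem is to narrow the gap between the exponent in Theorem 7 and the upper bound $\epsilon^{-O(n)}$. Finally, it would be useful to know whether the existence of a branching proof for a given nonnegative form is decidable.
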